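# Which links does a random projection of a network reveal?

Claude

*Autonomous unpublished manuscript*

The random projection method for community detection replaces an adjacency matrix $A$ by $Z=AX$, where $X$ is an $N\times d$ Gaussian matrix. It has been recommended as a way to protect privacy. We determine what $Z$ reveals about individual links when $X$ is secret and $A$ follows a sparse stochastic block model. Each type of link has a sharp critical dimension, given by a finite variational problem. Above it, almost all links of that type can be reconstructed. Below it, each link leaks an explicit fraction of its entropy, which is zero until other links at one of its endpoints are exposed. For well separated communities, the critical dimension is the expected degree times the logarithm of the inverse density.

**Keywords and phrases:** Link privacy, Mutual information, Phase transition, Random projection, Stochastic block model.

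## 1. INTRODUCTION

The owner of a network may be willing to disclose its communities, but not who is linked to whom. Qi, Zhu and Wang [14] detect communities by clustering the rows of $Z=AX$. They list privacy among the advantages of their method, because the analyst never needs $A$. This certainly requires $X$ to be secret: the subset sums of a Gaussian vector are distinct, so one known column of $X$ gives $A$ away. We ask which links remain protected when $X$ is secret.

Several lines of work bear on this question. Random projection was proposed for privacy in [11], and [21] bounded the leaked information by $O(d/N)$ per entry. Differential privacy was proved for modified or noisy graph projections in [6, 1]. On the side of the attacker, [10] recovers graphs from linear measurements with a known design, and [17] infers them from the covariance of filtered white noise. The closest attack is that of [20]. It applies to a normalized version of $(A+I)X$ with degrees $O(\log N)$, and detects links when $d\gg(\log N)^9$. Finally, all-or-nothing transitions are known in sparse regression with a known design [15], and a transition to recoverability has been predicted for matrix factorization of large rank [4].

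These results do not locate the point at which privacy fails. An entry of a sparse network has vanishing entropy, so a vanishing leak per entry may still be a complete leak. Moreover, a bound on the total leak does not say which links are affected.

We answer both questions, with exact constants, for the sparse stochastic block model (SBM). As $d$ grows, the network is disclosed in stages, and some types of links are exposed while others remain hidden. The transition is in general not all-or-nothing, because exposed links make the neighbouring hidden links partly visible. One consequence is that, in the setting of [14], the consistency condition proved there is compatible with link privacy exactly when the density is much larger than $N^{-1/3}$.

Section 2 describes the problem and states the results. Section 3 solves several examples, and Section 4 lists open questions. The proofs are in the Appendix.

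## 2. METHODOLOGY

### 2.1 The disclosure problem

Node $i\in\{1,\dots,N\}$ has a fixed label $C_i\in\{1,\dots,K\}$, and community $k$ has $N_k$ nodes. The matrix $A=(a_{ij})$ is symmetric with zero diagonal. Its upper entries are independent Bernoulli variables with means $p_{ij}=b_{C_iC_j}$, and $P=(b_{C_iC_j})$. The matrix $X$ is independent of $A$ and has independent $N(0,1)$ entries. The attacker knows $P$ and the labels, and observes $Z=AX$ exactly.

Let $\theta$ be the order of the link probabilities, and put
$$\Delta=N\theta,\qquad L=\log(1/\theta),\qquad \Sigma=A^2/\Delta .$$
We write $H$ for discrete or differential entropy and $I$ for mutual information. We identify a graph $F$ with its adjacency matrix, and $|F|$ is its number of links. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. A scalar added to a matrix stands for a multiple of the identity.

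A heuristic for one community of density $\theta$ indicates the scale. Given $A$, a column of $Z/\sqrt\Delta$ is $N(0,\Sigma)$, while to the attacker it resembles $N(0,I)$. The semicircle law suggests $\log\det\Sigma\approx-N$, so each column should leak $N/2$ nats. Since $H(A)\approx N\Delta L/2$, the entropy should run out at $d=\Delta L$. With unequal degrees this count is no longer enough, because part of the network can be learned before the rest.

### 2.2 Sharp thresholds for SBM

We impose the following conditions as $N\to\infty$.

**(A1) (Community Size)** $K$ is fixed and $N_k/N\to\pi_k>0$.

**(A2) (Sparsity)** $\theta\to0$ and $b_{kl}/\theta\to s_{kl}\in[0,\infty)$, with $s_{kk}>0$. Moreover, $\Delta$ grows faster than every power of $\log N$.

**(A3) (Projection Dimension)** $d/(\Delta L)\to\alpha\in(0,\infty)$.

A node of community $k$ has degree about $\kappa_k\Delta$, where $\kappa_k=\sum_l\pi_ls_{kl}$. The *type* of a pair $ij$ is $\{C_i,C_j\}$. Let $\mathcal T$ be the set of types $\{k,l\}$ with $s_{kl}>0$. The other types carry a vanishing fraction of the links. For $\mathcal H\subset\mathcal T$, we obtain $A_{\mathcal H}$, $P_{\mathcal H}$ and $s^{\mathcal H}$ by setting all entries of other types to zero, and we write $s^e=s^{\{e\}}$.

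A symmetric matrix $r$ with $0\le r_{kl}\le s_{kl}$ will describe the part of the network that stays hidden. For $g,h\in(0,\infty)^K$, define
$$\Phi(r;g,h)=\sum_k\pi_k\{h_k-\log(g_kh_k)-2\}+\sum_{k,l}\pi_k\pi_l\,g_k\{r_{kl}+(s_{kl}-r_{kl})h_l\},\tag{1}$$
$$\Psi(r)=\inf_{g,h}\Phi(r;g,h),\qquad w(r)=\sum_{k,l}\pi_k\pi_lr_{kl},\qquad V_\alpha(r)=w(r)-\alpha\{\Psi(r)-\Psi(0)\}.$$
Here $w(r)$ measures the entropy of the hidden part, and $\Psi(r)-\Psi(0)$ measures what one projection leaks about it.

**Proposition 2.1.** *(a) There are constants $\alpha_e\in(0,\infty)$, $e\in\mathcal T$, with the following property. If $\alpha$ equals none of them, then $\mathcal H\mapsto V_\alpha(s^{\mathcal H})$ has the unique maximizer $\mathcal H_\alpha=\{e:\alpha_e>\alpha\}$.*

*(b) For such $\alpha$, let $r=s^{\mathcal H_\alpha}$ and $e=\{k,l\}\in\mathcal H_\alpha$. The sum (1) splits over the connected components of the graph with edge set $\mathcal T$. On the component of $e$ it has a unique minimizer, which solves*
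$$g_m^{-1}=\sum_n\pi_n\{r_{mn}+(s_{mn}-r_{mn})h_n\},\qquad h_m^{-1}=1+\sum_n\pi_n(s_{mn}-r_{mn})g_n.\tag{2}$$
*The number*
$$\lambda_e=\tfrac{\alpha}{2}\{g_k(1-h_l)+g_l(1-h_k)\}$$
*lies in $[0,1)$. It is zero if and only if every type in $\mathcal T$ containing $k$ or $l$ belongs to $\mathcal H_\alpha$.*

We call the types in $\mathcal H_\alpha$ *hidden* and the other types in $\mathcal T$ *exposed*. To justify these names, we must evaluate the entropy of a new projection under the attacker's posterior, which is a very large Gaussian mixture. The next result bounds the Fisher information of any such mixture by nearly that of a single Gaussian.

**Proposition 2.2.** *Let $\Sigma$ be any random positive semidefinite $N\times N$ matrix with $\|\Sigma\|\le\Lambda$. Let $\mathcal F$ be a $\sigma$-field, $t>0$ and $n\ge1$. Given $(\Sigma,\mathcal F)$, let $y,y_1,y_2,\ldots\sim N(0,\Sigma+t)$ and $v\sim N(0,\Sigma+t/2)$ be independent. Then, for some $m<n$, the expected Fisher information of the law of $y$ given $\mathcal F$ satisfies*
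$$\mathcal I(y\mid\mathcal F)\le E\operatorname{tr}(\bar\Sigma+t)^{-1}+(2\epsilon+\epsilon^2)N/t,$$
*where $\bar\Sigma=E(\Sigma\mid\mathcal F,y_1,\dots,y_m,v)$ and $\epsilon=22\sqrt{(\Lambda+t)/(tn)}$.*

Thus only a posterior mean of $\Sigma$ matters. If the attacker has found a subgraph $F$, and $R=A-F$, this mean turns out to be close to
$$Q_F=\{F^2+\operatorname{diag}(R\mathbf 1)\}/\Delta .$$
We have no control over which subgraph is found, so we need the determinant for all of them at once. For $\eta>0$ and $g,h\in(0,\infty)^N$, let
$$\Phi^\eta_F(g,h)=\sum_i\{\eta g_i+h_i-\log(g_ih_i)-2\}+\Delta^{-1}\sum_{i,j}g_i(R_{ij}+F_{ij}h_j).$$

**Proposition 2.3.** *Suppose (A1) and (A2) hold.*

*(a) For fixed $\eta>0$, $\ \max_{F\subset A}|\log\det(Q_F+\eta)-\min\Phi_F^\eta|=o_p(N)$.*

*(b) $N^{-1}\log\det\Sigma\to\Psi(0)$ in probability.*

Part (b) is needed because $Z$ is noiseless, so an extremely small eigenvalue of $A$ could leak a great deal. We can now state the main results.

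**Theorem 2.1. (Total Leakage)** *Under (A1)–(A3),*
$$H(A\mid Z)=\tfrac12N\Delta L\Big\{\max_{\mathcal H\subset\mathcal T}V_\alpha(s^{\mathcal H})+o(1)\Big\}.$$

**Theorem 2.2. (Leakage of Each Link)** *Suppose (A1)–(A3) hold and $\alpha$ equals no $\alpha_e$. Let $\mathcal D=\mathcal T\setminus\mathcal H_\alpha$.*

*(a) The output $\widehat F$ of Algorithm 1 differs from $A_{\mathcal D}$ in $o_p(N\Delta)$ pairs.*

*(b) If $ij$ has type $e\in\mathcal H_\alpha$, then*
$$I(a_{ij};Z)/H(a_{ij})\to\lambda_e .$$
*Moreover, conditionally on $a_{ij}=1$, we have $P(a_{ij}=1\mid Z)=\theta^{\,1-\lambda_e+o_p(1)}$.*

> **Algorithm 1** Reconstruction of the exposed links
>
> 1. Choose $\alpha'<\alpha$ with no $\alpha_e$ in $[\alpha',\alpha]$. Split $Z=(Z',Z'')$, where $Z'$ has $\lfloor\alpha'\Delta L\rfloor$ columns.
> 2. List the values $G$ of $A_{\mathcal D}$ that satisfy the regularity conditions (R) of the Appendix and have posterior probability at least $e^{-\epsilon_NNd}$ given $Z'$. Here $\epsilon_N\to0$ slowly.
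> 3. Output the listed $G$ that maximizes $\|(G-P_{\mathcal D})\Pi Z''\|_2$, where $\Pi$ projects away from the community indicators.

Since $\lambda_e<1$, a typical true link of a hidden type still has vanishing posterior probability. Hence $\alpha_e\Delta L$ is a sharp threshold for identifying links of type $e$. When $\lambda_e>0$, the attacker can nevertheless raise the odds of such a link by a factor of about $\theta^{-\lambda_e}$.

## 3. EXAMPLES

### 3.1 Equal degrees or separated communities

Suppose $\kappa_k$ has a constant value $\kappa$ on a component of $\mathcal T$. Define the exposed fractions $\rho_k=\kappa^{-1}\sum_l\pi_l(s_{kl}-r_{kl})$. Insert $\kappa g_kh_l\ge1+\log(\kappa g_k)+\log h_l$ in (1) and minimize term by term. The component's contribution to $\Psi(r)$ is at least
$$\sum_k\pi_k\{\log\kappa-\rho_k-(1-\rho_k)\log(1-\rho_k)\}\ge\sum_k\pi_k(\log\kappa-\rho_k^2).$$
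Equality holds for $\rho\equiv0$, by taking $\kappa g=h=1$. It also holds for $\rho\equiv1$, by taking $\kappa gh=1$ and $h\to0$. The contribution to $V_\alpha(r)$ is therefore at most $\sum_k\pi_k(1-\rho_k)(\kappa-\alpha-\alpha\rho_k)$, with equality in these two cases. Hence $\alpha_e=\kappa$ throughout the component, and $\lambda_e=0$ for $\alpha<\kappa$.

This covers the balanced planted partition model and all models with $s_{kl}=0$ for $k\ne l$. In both cases, if $\bar d_i$ is the expected degree of node $i$,
$$I(A;Z)=\tfrac12\sum_i\min\{d,\ \bar d_i\log(1/\theta)\}+o(Nd).$$
The communities of lowest degree lose their privacy first.

### 3.2 Comparison with the consistency condition

The assumptions of [14] give $s_{kl}=0$ for $k\ne l$, and its consistency condition is $d\gg\log N/\theta^2$. Such a $d$ can lie below the thresholds if and only if $N\theta^3L/\log N\to\infty$, which is equivalent to $\theta\gg N^{-1/3}$.

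If $\theta=O(N^{-1/3})$, every $d$ meeting that condition has $d/(\Delta L)\to\infty$. After discarding columns, Theorem 2.2(a) recovers almost the whole network. The sparse design in Section 3.3 of [14], with $d=0.1N$, is asymptotically on this side.

### 3.3 Three behaviours in one network

Let $K=2$, $\pi_1=\pi_2=1/2$, $s_{11}=2a$, $s_{22}=2b$ and $s_{12}=2\epsilon$. Fix $a<\alpha<2ab/(a+b)$, so that $\alpha<b$. As $\epsilon\downarrow0$, each $\Psi(s^{\mathcal H})$ decreases to its value at $\epsilon=0$. For small $\epsilon$, Section 3.1 thus shows that $\{1,1\}$ is exposed and $\{2,2\}$ is hidden.

Suppose $\{1,2\}$ were exposed. Then (2) would give $g_2\le1/b$, $g_1h_1\le1/a$ and $1-h_2=h_1(1+\epsilon g_2)$. Evaluating $\Phi$ at this $(g,h)$ shows that hiding $\{1,2\}$ would raise $V_\alpha$ by at least
$$w(s^{\{1,2\}})\Big[1-\frac\alpha2\Big(\frac{1+\epsilon/b}{a}+\frac1b\Big)\Big]>0 .$$
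So $\{1,2\}$ is hidden. Now (2) gives $h_2=1$, $g_2=1/(b+\epsilon)$ and $h_1^2\le\epsilon/a$.

The links inside the first community are therefore reconstructed, while those inside the second leak a vanishing fraction of their entropy. Each link between the two leaks a fraction tending to $\alpha/(2b)$ as $\epsilon\to0$.

## 4. CONCLUSIONS

A secret Gaussian projection protects each type of link up to an explicit dimension and discloses it beyond that dimension. The protection is an average-case guarantee against an attacker with unlimited computing power. It is not differential privacy.

Several questions remain. First, Algorithm 1 is an exhaustive search, and we do not know the threshold for efficient attacks. Second, we prove almost exact recovery, and have not shown that exact recovery has the same threshold. Finally, our proofs use $L\to\infty$ and do not cover dense networks.

## APPENDIX A. PROOFS

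Constants $c,C$ may depend on the model and on parameters held fixed as $N\to\infty$. In a term such as $O(\delta)$, the constant does not depend on the displayed parameter. Put $\tilde A=(A-P)/\sqrt\Delta$. Define $\Psi_\eta$ like $\Psi$, after adding $\eta\sum_k\pi_kg_k$ to (1). Then $\Psi_\eta\downarrow\Psi$ as $\eta\downarrow0$.

With high probability, $A$ and every $A_{\mathcal H}$ have the following properties.

**(R)** All degrees are within $o(\Delta)$ of their means. Any two nodes have $O(\theta\Delta+\log N)=o(\Delta/L)$ common neighbours. The matrix is within $C\sqrt\Delta$ of its mean in operator norm.

The first two follow from Chernoff's bound. The third is Theorem 5.2 of [9], which gives deviation $O(\sqrt D)$ with high probability for independent links when $D\ge\max(N\max p_{ij},\log N)$.

### A.1 Proof of Proposition 2.1

We use the lattice method of [19]. In the infimum we may assume $h_k\le1$, and then $g_k\ge1/\kappa_k$. On $\{h\le1\}$, all mixed second derivatives of $\Phi$ in the variables $(r,-g,h)$ are nonpositive. So $\Phi$ is submodular in these variables, and taking infima gives
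$$\Psi(r\vee r')+\Psi(r\wedge r')\le\Psi(r)+\Psi(r').$$
Also, $\Psi$ is concave and nondecreasing in $r$, and $\Psi(0)>-\infty$ because $s_{kk}>0$.

Let $\mathcal H$ and $\mathcal H'$ be maximizers at $\alpha<\alpha'$, and abbreviate $\Psi(s^{\mathcal H})$ to $\Psi(\mathcal H)$. With $w_0=w(s^{\mathcal H'\setminus\mathcal H})$,
$$w_0/\alpha\le\Psi(\mathcal H\cup\mathcal H')-\Psi(\mathcal H)\le\Psi(\mathcal H')-\Psi(\mathcal H\cap\mathcal H')\le w_0/\alpha'.$$
Hence $\mathcal H'\subset\mathcal H$. Let $\alpha_e$ be the supremum of the $\alpha$ for which $e$ belongs to a maximizer. It is positive because $\mathcal T$ is the maximizer for small $\alpha$.

Replacing $(g,h)$ by $(g/t,th)$ with $t\to0$ shows that $\Phi(0;g,h)\ge\Psi(0)+\sum_l\pi_lh_l$. Therefore
$$\Phi(r;g,h)-\Psi(0)\ge\sum_l\pi_lh_l+\sum_{k,l}\pi_k\pi_lr_{kl}(1-h_l)/\kappa_k .$$
Thus $\Psi(r)>\Psi(0)$ for $r\ne0$, and $\alpha_e<\infty$. This proves (a).

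For (b), work on the component of $e$. The function $\Phi$ is strictly convex in $(\log g,\log h)$. Suppose it does not tend to infinity in a direction $(u,v)$. Then no exponential term increases, and $\sum_m\pi_m(u_m+v_m)\ge0$. Since $s_{mm}>0$, this forces $u=-v\ge0$. It also forces $u_m=u_n$ whenever $s_{mn}>r_{mn}$, and $u_m=0$ whenever some $r_{mn}>0$. By connectedness, $u=v=0$.

So the minimizer exists, is unique, and solves (2). By convexity it is continuous under perturbations of $r$ and $\eta$. Finally,
$$w(s^e)>\alpha\{\Psi(r)-\Psi(r-s^e)\}\ge\alpha\{\Phi(r;g,h)-\Phi(r-s^e;g,h)\}=w(s^e)\lambda_e .$$
The criterion for $\lambda_e=0$ follows from the second equation in (2). ∎

### A.2 Proof of Proposition 2.2

We combine conditioning on extra observations, as in [12], with the rotation argument for Gaussianity used in [8]. Norms of random vectors are $L^2$ norms in this proof.

Let $\Omega=(\Sigma+t)^{-1}$. The martingale $E(\Omega y\mid\mathcal F,y,y_1,\dots,y_m)$ has squared norms $\mathcal I_m\le N/t$, and $\mathcal I_0=\mathcal I(y\mid\mathcal F)$. Choose $m<n$ with $\mathcal I_{m+1}-\mathcal I_m\le\delta^2:=N/(tn)$. Let $\mathcal G=\sigma(\mathcal F,y_1,\dots,y_m)$, and write the $m$th term as $u(y)$, where the function $u$ is $\mathcal G$-measurable.

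Put $y'=y_{m+1}$, $y''=(y+y')/\sqrt2$ and $\widehat\Omega=E(\Omega\mid\mathcal G,y,y')$. Orthogonal transformations of $(y,y')$ preserve its conditional law and the $\sigma$-field it generates. Hence $\|\widehat\Omega z-u(z)\|\le\delta$ for each $z\in\{y,y',y''\}$, and
$$\|u(y'')-\{u(y)+u(y')\}/\sqrt2\|\le(1+\sqrt2)\delta .$$
Take the conditional expectation given $(\Sigma,\mathcal G,y'')$, and expand $u$ in Hermite polynomials for $N(0,\Sigma+t)$. The component of degree $j$ is multiplied by $1-2^{(1-j)/2}$, whose modulus exceeds $0.29$ for $j\ne1$. So the linear component $My$ satisfies $\|u(y)-My\|\le9\delta$.

The matrix $M$ depends on $\Sigma$, but it can be estimated from $(\mathcal G,v)$. With $\xi\sim N(0,I)$, set
$$\widehat M=\sqrt{2/t}\;E_\xi\{u(v+\sqrt{t/2}\,\xi)\,\xi^\top\}.$$
Bessel's inequality gives $E\|\widehat M-M\|_2^2\le(2/t)(9\delta)^2$. Therefore $\|u(y)-\widehat My\|\le\epsilon\sqrt{N/t}$.

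Now $\|\Omega y-u(y)\|^2=E\operatorname{tr}\Omega-\mathcal I_m\le N/t$, whereas
$$\|\Omega y-\widehat My\|^2=E\operatorname{tr}\{\Omega-2\widehat M+\widehat M(\bar\Sigma+t)\widehat M^\top\}\ge E\operatorname{tr}\Omega-E\operatorname{tr}(\bar\Sigma+t)^{-1}.$$
The triangle inequality and $\mathcal I_0\le\mathcal I_m$ give the result. ∎

### A.3 Proof of Proposition 2.3

The stationarity conditions of $\Phi_F^\eta$ form a quadratic vector equation [2]. Such equations also govern atypical spectra of sparse random matrices [3].

**1. An approximate equation.** Condition on (R), and let $F\subset A$ be any random subgraph, for instance the one attaining the maximum in (a). Put $f=F/\sqrt\Delta$, $u_i=\eta+(R\mathbf 1)_i/\Delta$ and $\Gamma=(Q_F+\eta)^{-1}$. Let
$$G=\begin{pmatrix}\operatorname{diag}(u)&f\\-f&I\end{pmatrix}^{-1}=\begin{pmatrix}\Gamma&-\Gamma f\\ f\Gamma&I-f\Gamma f\end{pmatrix}.\tag{3}$$
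Group the two coordinates of each node into $2\times2$ blocks $G_{ij}$, and write
$$G_{ii}=\begin{pmatrix}g_i&-m_i\\ m_i&h_i\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
The matrix being inverted has symmetric part at least $\min(\eta,1)$, so $\|G\|\le C$ for every graph. The inequality $(M^{-1})_{ii}\ge1/M_{ii}$ for positive definite $M$ and the degree bound give $g_i,h_i\ge c$. The same bounds hold for the inverse formed on any subset of nodes. We claim that
$$E\sum_i\Big\|G_{ii}^{-1}-\operatorname{diag}(u_i,1)-\Delta^{-1}\sum_jF_{ij}J^\top G_{jj}J\Big\|=o(N).\tag{4}$$

Fix $\delta>0$ and a matrix $M$ with $\|M\|\le C$. Let $T$ contain each node independently with probability $\theta$. Then
$$P\Big(|T|\le C\Delta,\ \Big|\sum_{j\ne j'\in T}M_{jj'}\Big|>\delta\Delta\Big)\le e^{-c\Delta L}.\tag{5}$$
Indeed, averaging over partitions of $T$ gives one with $|\mathbf 1_{T_2}^\top M\mathbf 1_{T_1}|>\delta\Delta/4$. For a small constant $\delta'$, at most $C\Delta$ coordinates of $M\mathbf 1_{T_1}$ exceed $\delta'$ in modulus. By Cauchy–Schwarz, $T_2$ contains at least $c\Delta$ of them. A union bound over $T_1$ and this subset gives $(1+\theta)^N2^{C\Delta}\theta^{c\Delta}$, which proves (5).

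Order the nodes. Let $G^{<i}$ and $G^{\le i}$ be the inverses formed on the corresponding initial segments, padded with zeros. Call $i$ *bad* if its set $T_i$ of earlier neighbours satisfies the event in (5) for one of the four scalar parts of $G^{<i}$.

For fixed $u$, and a graph drawn from the Erdős–Rényi law $\nu$ of density $\theta$, the probability of at least $N/\sqrt L$ bad nodes is at most $2^Ne^{-cN\Delta\sqrt L}$. There are at most $N^N$ values of $u$. Also, every possible value $F_0$ of $F$ satisfies
$$P(F=F_0)\le P(F_0\subset A)\le2(C\theta)^{|F_0|}\le e^{CN\Delta}\nu(F_0).$$
Hence $F$ has $o(N)$ bad nodes in expectation, uniformly in the order.

Take an independent uniform order, and choose $i$ uniformly from its last $\epsilon N$ positions. Schur's formula gives
$$(G^{\le i}_{ii})^{-1}=\operatorname{diag}(u_i,1)+\Delta^{-1}\sum_{j,j'\in T_i}J^\top G^{<i}_{jj'}J .$$
The terms with $j\ne j'$ contribute $O(\delta)+o(1)$ in mean. Deleting a node changes the inverse by rank at most two, so $\|G-G^{\le i}\|_1=O(\epsilon N)$ and $\|G^{\le i}-G^{<i}\|_1=O(1)$.

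Given $F$ and the set of nodes up to $i$, the node $i$ is uniform in that set. We may therefore replace all diagonal blocks by those of $G$, and $T_i$ by all neighbours of $i$, at mean cost $O(\epsilon)+o(1)$. Since $i$ is uniform and independent of $F$, letting $\epsilon,\delta\to0$ proves (4).

**2. Proof of (a).** Put $W=F/\Delta$ and $D_i=g_ih_i+m_i^2$. Up to bounded errors of total expected size $o(N)$, (4) says that
$$h_i/D_i=u_i+(Wh)_i,\qquad g_i/D_i=1+(Wg)_i,\qquad m_i/D_i=-(Wm)_i .$$
Multiply the second equation by $m_i^2/g_i$, subtract $m_i$ times the third, and sum. This gives
$$\sum_i\frac{m_i^2}{g_i}+\frac12\sum_{i,j}W_{ij}g_ig_j\Big(\frac{m_i}{g_i}+\frac{m_j}{g_j}\Big)^2=o_p(N).$$
So $\|m\|^2=o_p(N)$, and the gradient of $\Phi_F^\eta$ at $(g,h)$ has squared norm $o_p(N)$. By its stationarity equations, the minimizer $(g^*,h^*)$ lies in a box $[c,1/\eta]^N\times[c,1]^N$. On this box $\Phi_F^\eta$ is strongly convex in logarithmic coordinates, because of the terms $\eta g_i+h_i$. Hence
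$$\|g-g^*\|^2+\|h-h^*\|^2+\|m\|^2=o_p(N).\tag{6}$$

The $\eta$-derivatives of $\log\det(Q_F+\eta)$ and $\min\Phi_F^\eta$ are $\sum_ig_i$ and $\sum_ig_i^*$. At a large value $\eta=\tau$, both quantities equal $N\log\tau+O(N/\tau)$. Integrating (6) by bounded convergence and letting $\tau\to\infty$ proves (a).

**3. Reduction to communities.** Say that a fixed set $\mathcal U$ of pairs has *profile* $r$ if the matrix $(\theta^{-1}p_{ij}1\{ij\in\mathcal U\}-r_{C_iC_j})$ has sum $o(N^2)$ on all submatrices, uniformly. For such a set and fixed $\beta\ge0$, we claim that
$$\max_{R\subset A\cap\mathcal U}\Big\{\frac{2\beta|R|}\Delta-\log\det(Q_{A-R}+\eta)\Big\}\le N\max_{\mathcal H}\{\beta w(r^{\mathcal H})-\Psi_\eta(r^{\mathcal H})\}+o_p(N).\tag{7}$$

Apply (a), fix $(g,h)$ in the box, and optimize over $R$ pair by pair. Each link contributes $\Delta^{-1}$ times a bounded Lipschitz function of $(g_i,h_i,g_j,h_j)$, with one function on $\mathcal U$ and another off it. Bernstein's inequality and a union bound show that the profile property persists when $a_{ij}$ replaces $p_{ij}$. The same holds for the complement of $\mathcal U$, with profile $s-r$. After rounding $(g,h)$ to a fine grid, we find that the left side of (7) is within $o_p(N)$ of the maximum of
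$$\frac1N\sum_{i,j}\big[\beta\rho_{ij}-g_i\{\rho_{ij}+(s_{C_iC_j}-\rho_{ij})h_j\}\big]-\sum_i\{\eta g_i+h_i-\log(g_ih_i)-2\}$$
over the box and $0\le\rho_{ij}=\rho_{ji}\le r_{C_iC_j}$.

As in A.1, this function is supermodular in $(\rho,-g,h)$. The coordinatewise maximum of maximizers is therefore a maximizer. Taking it over all permutations within communities gives a maximizer that is constant on communities. Linearity in $\rho$ now proves (7).

In the other direction, inserting community-constant vectors in (a) gives
$$\log\det(Q_{A-A_{\mathcal H}}+\eta)\le N\Psi_\eta(s^{\mathcal H})+o_p(N).\tag{8}$$
Taking $\mathcal U$ and $\mathcal H$ empty yields $\log\det(\Sigma+\eta)=N\Psi_\eta(0)+o_p(N)$. It remains to remove $\eta$.

**4. The number of small eigenvalues.** Let $t\ge\Delta^{-1/4}$, and now write $G=\{(A-EA)/\sqrt\Delta-\mathrm it\}^{-1}$. Put $\mu_k=N^{-1}\sum_{C_j=k}\operatorname{Im}G_{jj}$.

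For $C_i=k$, Schur's formula gives $\zeta_i\operatorname{Im}G_{ii}\le1$. Here $\zeta_i$ is the quadratic form of the $i$th centred, scaled column in the imaginary part of the resolvent of the minor. Given the minor, $\zeta_i$ has mean at least $c\mu_k-C/(Nt)$ and variance at most $C/(\Delta t^2)$. Thus
$$cE(\mu_k\operatorname{Im}G_{ii})\le1+C/(t^2\sqrt\Delta).$$
Averaging over $i$ gives $E\mu_k^2\le C$, uniformly in $t$. Since $EA$ is a matrix of rank at most $K$ plus a diagonal of size $O(\theta)$, the expected number of eigenvalues of $A/\sqrt\Delta$ in $[-t,t]$ is $O(Nt)$.

**5. The smallest eigenvalue.** Call a quantity *moderate* if it is at most $\exp\{(\log N)^{O(1)}\}$. Let $A_0$ be a diagonal block of $A$, of size $n$ and density $p$. We show that $\|(A_0+M)^{-1}\|$ is moderate with high probability, uniformly over fixed symmetric $M$ of moderate norm. Applying this to the $K$ successive Schur complements shows that $\|A^{-1}\|$ is moderate. We use nets, as in [5], and decoupling, as in [7].

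Let $Y=A_0+M-\mathrm i\tau$ with $0<\tau\le1$, and take a moderate $\Lambda\ge\|M\|+2N$. Put $q=(\log N)^2\log\Lambda$, $\beta_j=\Lambda^{-3j}$ and $\beta=\beta_{\lceil\log_2N\rceil+1}$. With probability at least $1-N^{-2}$, the following holds.

$(*)$ *If $\|v\|_\infty=1$ and at most one coordinate of $Yv$ exceeds $\beta$ in modulus, then at least $n/q$ coordinates of $v$ have modulus at least $\beta$.*

If $(*)$ fails, then for some $m=2^j\le n/q$ there is such a $v$ with at least $m$ coordinates of modulus $\ge\beta_j$ and fewer than $2m$ of modulus $\ge\beta_{j+1}$. Round it to a $2m$-sparse vector $v'$ on a grid of mesh $\beta_{j+1}$. There are $\exp(Cm\log N\log\Lambda)$ choices of $v'$, and at most one coordinate of $Yv'$ exceeds $\beta_j/10$.

Fix $v'$ and a set $T$ of $m$ coordinates where $|v'|\ge\beta_j/2$. Condition on all links except those between $T$ and its complement. The coordinates of $Yv'$ outside $T$ are then independent. Each exceeds $\beta_j/10$ with probability at least $c\min(1,mp)$, as one sees by comparing zero links with exactly one link among $\min(m,\lfloor1/p\rfloor)$ of its variables. So $v'$ occurs with probability at most $ne^{-cmq}$, and a union bound proves $(*)$.

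Apply $(*)$ to the minor of $Y$ without node $i$. Every column of its inverse $G'$ has at least $(n-1)/q$ entries of modulus at least $\beta'=\beta/\Lambda^2$. By a random bisection, we can split the indices so that $cn$ columns in the first part each have $cn/q$ such entries in the second part.

The quantity $1/(Y^{-1})_{ii}$ is a quadratic polynomial in the links $(x,y)$ from $i$ to the two parts. With independent copies $x',y'$, two applications of Cauchy–Schwarz give
$$P\{|(Y^{-1})_{ii}|\ge1/(c_0\beta')\}^4\le P\{|(x-x')^\top G'_{12}(y-y')|\le2c_0\beta'\}.$$
We use the Kolmogorov–Rogozin inequality [16]: if $m$ terms of an independent sum each put mass at most $1-cp$ on every interval of a given length, then the sum puts mass $O\{(mp)^{-1/2}\}$ on every such interval. Apply it to real or imaginary parts, first in $y-y'$. By Markov's inequality, $G'_{12}(y-y')$ has $cn$ coordinates of modulus at least $c\beta'$, except with probability $O(\sqrt{q/\Delta})$. A second application, in $x-x'$, bounds the right side by $O(\sqrt{q/\Delta})$ for small $c_0$.

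Since $(q/\Delta)^{1/8}=o(1/q)$, with high probability fewer than $n/q$ diagonal entries of $Y^{-1}$ reach $1/(c_0\beta')$. Choose $\tau=c_0\beta^2\beta'/(2n)$. An eigenvector of $A_0+M$ with eigenvalue in $[-\tau,\tau]$ would satisfy the hypothesis of $(*)$. It would give $\operatorname{Im}(Y^{-1})_{ii}\ge\beta^2/(2n\tau)=1/(c_0\beta')$ for $n/q$ indices, a contradiction. So $\|(A_0+M)^{-1}\|\le1/\tau$, which is moderate.

**6. Proof of (b).** We have $\log\det(\Sigma+\eta)-\log\det\Sigma=\sum_x\log(1+\eta/x^2)$, summed over the eigenvalues of $A/\sqrt\Delta$. By Steps 4 and 5, those with $|x|\le\Delta^{-1/4}$ contribute $O_p\{N\Delta^{-1/4}(\log N)^C\}=o_p(N)$. By Step 4, the others contribute $O(N\sqrt\eta)$ in expectation. Let $\eta\to0$. ∎

### A.4 Proof of Theorem 2.1

Let $\mathcal U$ have profile $r$, and let $S=A\setminus\mathcal U$ be the links outside it. We prove the two bounds
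$$H(A\mid Z,A-A_{\mathcal H})\ge\tfrac12N\Delta L\{V_\alpha(s^{\mathcal H})-o(1)\},\tag{9}$$
$$H(A\mid Z,S)\le\tfrac12N\Delta L\{\max_{\mathcal H}V_\alpha(r^{\mathcal H})+o(1)\}.\tag{10}$$
The theorem follows by taking $\mathcal U$ to be all pairs.

Let $\mathcal E$ be an event of probability $1-o(1)$, determined by $A$, on which (R) holds and $\log\det\Sigma=N\Psi(0)+o(N)$. Comparison with $\nu$ gives
$$P(\mathcal E^c)H(A\mid\mathcal E^c)\le E\{(L|A|+N\Delta)1_{\mathcal E^c}\}=o(Nd).$$
Conditioning on $\mathcal E$ thus changes any conditional entropy of $A$ by $o(Nd)$. We condition on it for the rest of this proof.

**1. Derivation of (9).** Let $F=A-A_{\mathcal H}$, and let $\bar Q=E(\Sigma\mid F)+\eta$, computed under the original law. Then $E\operatorname{tr}(\bar Q^{-1}\Sigma)\le N/P(\mathcal E)$. Also $\|\bar Q-Q_F-\eta\|_1=o(N)$, because $\|P\|_2=O(\Delta)$. Bounding the entropy of each column by its cross-entropy with $N(0,\bar Q)$ gives
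$$I(A;Z\mid F)\le\tfrac d2E\{\log\det(Q_F+\eta)-\log\det\Sigma\}+o(Nd).$$
Subtract this from $H(A\mid F)=\frac12N\Delta L\{w(s^{\mathcal H})+o(1)\}$, apply (8), and let $\eta\to0$.

**2. The links that are cheap to learn.** Fix $\gamma,\eta>0$, and obtain $Y$ by adding independent $N(0,\eta)$ noise to the entries of $Z/\sqrt\Delta$. Consider all random graphs $F$, coupled in any way with $(A,Y)$, such that $S\subset F\subset A$. Choose one that maximizes
$$\gamma L\,E|F|-H(F\mid Y,S)$$
to within $1$, and put $R=A-F$. Comparison with $S$ itself gives
$$H(A\mid Z,S)\le\gamma L\,E|A|+1+H(A\mid Y,F).\tag{11}$$

Call extra data $U$ *cheap* if $I(A;U\mid Y,F)=o(Nd)$. Let $\mathcal L$ be a list of $O(N\Delta L^4)$ pairs, computed from $Y$, $F$ and cheap data. Then
$$E|R\cap\mathcal L|=o(N\Delta).\tag{12}$$
To see this, put $F'=F\cup(A\cap\mathcal L)$. The choice of $F$ gives $\gamma L\,E|F'-F|\le H(F'\mid Y,F)+1$. Moreover,
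$$H(F'\mid Y,F)\le I(A;U\mid Y,F)+H(F'\mid A)+H(F'\mid Y,F,U).$$
These three terms are $o(Nd)$, $O(N\Delta)$ and $O(N\Delta\log L)$, which proves (12).

**3. The posterior covariance.** For cheap $U$ and $\mathcal G=\sigma(Y,F,U)$, we claim that
$$E\|E(\Sigma\mid\mathcal G)-Q_F\|_1=o(N).\tag{13}$$
Let $\bar R=E(R\mid\mathcal G)$. Applying (12) to the pairs with $\bar R_{ij}\ge1/L$ gives $E\|\bar R\|_2^2=E\langle\bar R,R\rangle=o(N\Delta)$. Hence the cross terms satisfy $E\|F\bar R\|_1=o(N\Delta)$.

By (R), the degrees of $R$ are determined by $F$ up to $o(\Delta)$. So only the off-diagonal part of $E(R^2\mid\mathcal G)$ remains. By duality, it suffices to show that $E\langle MR,R\rangle=o(N\Delta)$ for $\mathcal G$-measurable symmetric $M$ with zero diagonal and $\|M\|\le2$.

Retain each link of $R$ independently with probability $1/L$, obtaining $R^*$. Since $H(R^*)=O(N\Delta)$, the data $(U,R^*)$ are cheap. The matrix $T=LMR^*$ has mean $MR$ given $(A,\mathcal G)$. The bound on common neighbours gives
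$$\sum_{i,j}R_{ij}\operatorname{var}(T_{ij}\mid A,\mathcal G)\le L\sum_{i\ne i'}M_{ii'}^2(R^2)_{ii'}=o(N\Delta).$$
Thus $E\sum_{i,j}R_{ij}T_{ij}^2=O(N\Delta)$. Only $O(N\Delta L^4)$ entries of $T$ exceed $1/L$ in modulus. By (12) and Cauchy–Schwarz, they contribute $o(N\Delta)$ to $E\langle T,R\rangle=E\langle MR,R\rangle$. The other entries contribute $O(N\Delta/L)$. This proves (13).

**4. The entropy of a new column.** Given $(A,Y,F)$, let $y^{(t)}\sim N(0,\Sigma+t)$. Apply Proposition 2.2 with $\mathcal F=\sigma(Y,F)$, $\Lambda=C\Delta$ and $n=\lceil\Delta\sqrt L\rceil$. Each extra sample carries $O(N)$ nats, so together they are cheap. By (13),
$$\mathcal I(y^{(t)}\mid Y,F)\le E\operatorname{tr}(Q_F+t)^{-1}+o(N).$$
De Bruijn's identity says that $\frac{d}{dt}H(y^{(t)}\mid Y,F)=\frac12\mathcal I(y^{(t)}\mid Y,F)$. Integrate from $\eta$ to $\tau$, use $H(y^{(\tau)}\mid Y,F)\ge\frac N2\log(2\pi e\tau)$, and let $\tau\to\infty$ after $N$. We obtain
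$$H(y^{(\eta)}\mid Y,F)\ge\tfrac12E\log\det\{2\pi e(Q_F+\eta)\}-o(N).\tag{14}$$

**5. Derivation of (10).** For fixed $F$, let $\nu_F$ be the law of the union of $F$ with a graph drawn from $\nu$. Let $q_F$ be the density of $Y$ under this prior. Gibbs' inequality, applied to the corresponding posterior, gives
$$H(A\mid Y,F)\le L\,E|R|+N\Delta+H(Y\mid A)+\sum_{j=1}^dE\log q_F(y_j\mid y_{<j}),\tag{15}$$
where the $y_j$ are the columns of $Y$. They are not new columns, because $F$ depends on them. We correct for this by transport, as in [13].

Let $\xi_j\in\mathbb R^{2N}$ be the standard Gaussian vector generating $y_j$. Then $\sum_jI(\xi_j;F\mid A,\xi_{<j})\le H(F\mid A)=O(N\Delta)$. Talagrand's inequality [18] bounds the squared Wasserstein distance to the standard Gaussian law by twice the relative entropy. It yields standard Gaussian vectors $\xi_j'$, independent of $(A,F,\xi_{<j})$, with $\sum_jE\|\xi_j-\xi_j'\|^2=O(N\Delta)$. Since $\|\tilde A\|\le C$ and $\|P\|_2^2=O(\Delta^2)$, the resulting columns satisfy
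$$\sum_jE\|y_j-y_j'\|^2=O(N\Delta+d\Delta)=o(Nd).$$

Each $q_F(\cdot\mid y_{<j})$ is a mixture of centred Gaussians with covariance at least $\eta$. The gradient of its logarithm at $y$ therefore has norm at most $\|y\|/\eta$. Evaluating each of these densities at $y_j'$ instead of $y_j$ thus changes (15) by $o(Nd)$. Gibbs' inequality also gives $-E\log q_F(y_j'\mid y_{<j})\ge H(y^{(\eta)}\mid Y,F)$. With (14), we conclude that
$$H(A\mid Y,F)\le\frac d2E\Big\{\frac{2|R|}{\alpha\Delta}-\log\det(Q_F+\eta)+\log\det(\Sigma+\eta)\Big\}+o(Nd).$$
Apply (7), (8) and (11), and let $\gamma,\eta\to0$. ∎

### A.5 Proof of Theorem 2.2

We return to the original law. Write $\mathcal H=\mathcal H_\alpha$, $F=A_{\mathcal D}$ and $\phi_i=\sum_l\pi_ls^{\mathcal D}_{C_il}$.

**1. The score in Algorithm 1.** By (9) and (10),
$$H(F\mid Z')\le H(A\mid Z')-H(A\mid Z',A-A_{\mathcal H})=o(Nd).$$
So the list has size $e^{o(Nd)}$ and contains $F$ with high probability. For listed $G$, put $\tilde G=(G-P_{\mathcal D})/\sqrt\Delta$. Since $\Pi P=0$, Gaussian concentration shows that the normalized squared score is $\|\tilde A\tilde G\|_2^2+o_p(N)$, uniformly over the list.

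Counting closed walks of length four gives $\|\tilde A\tilde F\|_2^2$ the mean $\sum_i(\kappa_{C_i}\phi_i+\phi_i^2)+o(N)$ and variance $o(N^2)$. Since $\|\tilde AP_{\mathcal D}\|_2^2/\Delta=O(\Delta)$, the output satisfies
$$\|\tilde A\widehat F\|_2^2/\Delta\ge\sum_i(\kappa_{C_i}\phi_i+\phi_i^2)-o_p(N).\tag{16}$$

**2. A high score requires a large overlap.** With high probability, uniformly over sets with $|T|\le C\Delta$,
$$\|(A-P)\mathbf 1_T\|^2\le\Delta\sum_{j\in T}\kappa_{C_j}+|T|\max_i(A\mathbf 1_T)_i+o(\Delta^2).\tag{17}$$
Let $\xi=(A-P)\mathbf 1_T$ and fix a small $\delta$. The nodes with $\xi_i>\delta\Delta$ have nearly disjoint neighbourhoods in $T$, by (R). There are boundedly many of them, and their $\xi_i$ sum to at most $|T|+o(\Delta)$. They account for the second term.

For the other nodes, fix $\gamma>0$ and put $t=2C_1L/(\gamma\Delta)$, where the number of sets $T$ is $o(e^{C_1\Delta L})$. For $i\notin T$, the $\xi_i$ are independent. With $\mu=C\theta\Delta$, Bennett's inequality gives $P(|\xi_i|\ge x)\le2(1+x/\mu)^{-x/2}$.

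If $\delta$ is small enough, concavity gives $tx\le\frac14\log(1+x/\mu)$ on $[0,2\delta\Delta]$. Fix $\epsilon>0$ and let $x_0=\sqrt{\epsilon/t}\to\infty$. The range $x_0<|\xi_i|\le2\delta\Delta$ contributes at most $4(1+x_0/\mu)^{-x_0/4}=O(t^2\mu^2)=o(t\mu)$ to $Ee^{t\xi_i^2}$. Therefore
$$\log E\exp(t\xi_i^21\{\xi_i\le2\delta\Delta\})\le e^\epsilon t\operatorname{var}\xi_i+o(t\mu).$$
For small $\epsilon$, the truncated sum of squares exceeds the sum of variances by $\gamma\Delta^2$ with probability at most $e^{-C_1\Delta L}$.

For $i\in T$, split $\xi_i$ into its parts from $j<i$ and $j>i$, ignoring the negligible term $p_{ii}$. Each family is independent and has total variance $o(\Delta^2)$. Both parts are at most $2\delta\Delta$ when $\xi_i\le\delta\Delta$, so the same estimate applies. A union bound and $\gamma\to0$ prove (17).

**3. Proof of (a).** Let $\sigma(j)$ be a node whose neighbourhood in $A$ has the largest overlap with that of $j$ in $\widehat F$. Write this overlap as $\omega_j\Delta$, so that $\omega_j\le\phi_j+o(1)$. Summing (17) over the columns of $\widehat F$ and comparing with (16) gives $\sum_j|\phi_j-\omega_j|=o_p(N)$.

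Restrict $\sigma$ to the nodes with $\omega_j\ge\phi_j/2>0$. Its fibres have bounded size, because $\widehat F$ satisfies (R). All but $o_p(N\Delta)$ links $ij$ of $\widehat F$ have both ends in this domain and satisfy $a_{\sigma(i)j}=a_{i\sigma(j)}=1$.

These two entries of $A$ are distinct unless $\sigma$ fixes both $i$ and $j$. For a fixed partial map with bounded fibres, each entry is used by boundedly many pairs. The number of pairs with two distinct entries equal to one thus splits into boundedly many sums of independent indicators, with total mean $O(\theta N\Delta)$. For fixed $\gamma$, it exceeds $\gamma N\Delta$ with probability at most $e^{-cN\Delta}$. There are only $(N+1)^N$ partial maps. Hence all but $o_p(N\Delta)$ links of $\widehat F$ belong to $A$, and so to $F$. Since $|\widehat F|=|F|+o(N\Delta)$, part (a) follows.

**4. The upper bound in (b).** Fix a small $t>0$. From the pairs of hidden type, remove a set $\mathcal P$ of pairs of type $e$ so that the remainder has profile $r=s^{\mathcal H}-ts^e$. A typical random subset of density $t$ does this. By concavity and monotonicity, all the relevant values of $\Psi$ move by $O(t)$. So the maximum in (10) is still attained at $\mathcal H$.

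Independence of the links, together with (9) and (10), gives
$$\sum_{ij\in\mathcal P}I(a_{ij};Z)\le I(A\cap\mathcal P;Z\mid A-A_{\mathcal H})\le\tfrac12Nd\{\Psi(s^{\mathcal H})-\Psi(r)+o(1)\}.$$
On the component of $e$, evaluate $\Phi(s^{\mathcal H};\cdot)$ at the minimizer for $r$. This bounds the difference of $\Psi$ values by $tw(s^e)\lambda_e/\alpha+o(t)$. The summands on the left are equal by symmetry, and $\sum_{\mathcal P}H(a_{ij})\sim\frac12N\Delta L\,tw(s^e)$. Letting $t\to0$ yields
$$\limsup I(a_{ij};Z)/H(a_{ij})\le\lambda_e.\tag{18}$$

**5. A matching test.** Suppose $\lambda_e>0$, with $e=\{k,l\}$, and fix $\epsilon>0$. We construct a list of at most $N^2\theta^{\lambda_e-2\epsilon}$ pairs that contains almost all links of type $e$.

First suppose $F$ is known. Fix a small $\eta$, and put
$$f=F/\sqrt\Delta,\qquad R=A-F,\qquad \Gamma=\{f^2+\operatorname{diag}(ER\mathbf 1)/\Delta+\eta\}^{-1}.$$
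Let $(g,h)$ be the minimizer defining $\Psi_\eta(s^{\mathcal H})$. Its community-constant extension solves the stationarity equations of $\Phi_F^\eta$ up to $o(1)$. By strong convexity and (6), outside $o_p(N)$ nodes the diagonals of $\Gamma$, $f\Gamma f$ and $\Gamma f$ are $g_{C_i}$, $1-h_{C_i}$ and $0$, up to $o(1)$.

Add $N(0,\eta I)$ noise to each column of $\Pi Z/\sqrt\Delta$. Given $A$, the result $y$ has covariance $MM^\top+\eta$, where $M=\Pi\tilde A$. Put $u=\Gamma y$ and $v=f\Gamma y$. Let $T_{ij}$ be $\sqrt\Delta$ times the average of $u_iv_j+u_jv_i$ over the columns, and put $\sigma^2=g_k(1-h_l)+g_l(1-h_k)$.

*Variances.* The matrix $\tilde R=(R-ER)/\sqrt\Delta$ is independent of $F$, and $\|M-f-\tilde R\|_2^2=O(\Delta)=o(N)$. Let $x,x'$ be columns of $\Gamma$ or $\Gamma f$. Given $F$, the form $x^\top\{(f+\tilde R)^2+\eta\}x'$ has mean $x^\top\Gamma^{-1}x'+o(1)$ and variance $O(1/\Delta)$. So, outside $o_p(N)$ nodes, $(u_i,v_i)$ has conditional covariance $\operatorname{diag}(g_{C_i},1-h_{C_i})+o(1)$. Likewise $(M^\top\Gamma f)_{ii}=1-h_{C_i}+o(1)$.

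*True links.* Conditioning on $a_{ij}=1$ amounts to inserting that link into an unconditioned graph. Before insertion, exchangeability and (R) make the $(i,j)$ entries of all the bounded matrices above $O_p(N^{-1/2})=o_p(\Delta^{-1/2})$. Insertion leaves $F$ unchanged and adds $\Pi(e_ie_j^\top+e_je_i^\top)/\sqrt\Delta$ to $M$. Afterwards,
$$\sqrt\Delta\,E(u_iv_j\mid A)=\Gamma_{ii}(M^\top\Gamma f)_{jj}+(\Gamma M)_{ii}(\Gamma f)_{jj}+o_p(1)=g_{C_i}(1-h_{C_j})+o_p(1).$$
Since $d/\Delta\to\infty$, we have $T_{ij}=\sigma^2+o(1)$ for all but $o_p(N\Delta)$ links of type $e$.

*Other pairs.* The conditional covariance of $(u,v)$ has squared Frobenius norm $O(N)$. Fix a small $\delta$. Apart from the exceptional nodes and $O(N\Delta)$ pairs, a pair of type $e$ therefore has $|E(T_{ij}\mid A)|\le\delta$ and variance at most $\sigma^2+\delta$ per column. Bernstein's inequality gives
$$P(T_{ij}\ge\sigma^2-3\delta\mid A)\le\exp\Big\{-(1-o(1))\frac{\alpha L(\sigma^2-4\delta)^2}{2(\sigma^2+\delta)}\Big\}\le\theta^{\lambda_e-\epsilon}$$
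for small $\eta$ and $\delta$, because $\alpha\sigma^2/2\to\lambda_e$ as $\eta\to0$.

*Unknown $F$.* Split the columns into $n$ equal groups, where $n$ is fixed and $[\alpha(1-1/n),\alpha]$ contains no threshold. In each group, replace $F$ by its estimate from the other groups, and call the resulting statistic $\widehat T$. By (a) and the resolvent identity for (3), the changes in $\Gamma$ and $f\Gamma$ have squared Frobenius norm $o_p(N)$.

Condition on $A$ and the other groups. The change in one group's contribution to $T_{ij}$ has mean exceeding $\delta/(2n)$ in modulus for only $o_p(N\Delta)$ pairs. Outside $o_p(N)$ nodes, the change in $u_iv_j+u_jv_i$ has subexponential norm $o(1)$. By Bernstein's inequality, a further deviation of $\delta/(2n)$ then has probability $o(\theta)$. Thus, outside $o_p(N)$ nodes, only $o_p(N\Delta)$ pairs have $|\widehat T_{ij}-T_{ij}|>\delta$.

List the pairs of type $e$ with $\widehat T_{ij}\ge\sigma^2-2\delta$. Then delete a smallest set of nodes that reduces the list to at most $N^2\theta^{\lambda_e-2\epsilon}$ pairs. By the above, only $o_p(N)$ nodes are deleted. The final list thus misses $o_p(N\Delta)$ links of type $e$.

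**6. Conclusion.** The expected number of listed links whose posterior probability is below $\theta^{1-\lambda_e+3\epsilon}$ is at most $N^2\theta^{1+\epsilon}=o(N\Delta)$. Put
$$\zeta=L^{-1}\log\{P(a_{ij}=1\mid Z)/p_{ij}\}.$$
By symmetry, $\zeta\ge\lambda_e-o_p(1)$ conditionally on $a_{ij}=1$. Also $E(e^{-L\zeta}\mid a_{ij}=1)\le1$, so the negative part of $\zeta$ has conditional mean at most $1/L$. This gives the same lower bound when $\lambda_e=0$.

Finally, $I(a_{ij};Z)\ge p_{ij}L\,E(\zeta\mid a_{ij}=1)$ and $H(a_{ij})\sim p_{ij}L$. Together with (18), this shows that the information ratio tends to $\lambda_e$, and that $\zeta\to\lambda_e$ in conditional probability. ∎
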